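\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\ba}{\mathbf a}
\newcommand{\bA}{\mathbf A}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\by}{\mathbf y}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bp}{\mathbf p}
\newcommand{\bt}{\mathbf t}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\rT}{\mathrm T}
\newcommand{\indep}{\perp\!\!\!\perp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Proving Asymptotic Normality of Treatment Effect Estimators\\ in Group Testing using Weighted Cell Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
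\maketitle

\begin{abstract}
Group testing lowers the cost of disease surveillance, and Maung and Zheng recently showed that it also supports causal inference. They proved that an inverse probability weighted pseudo-likelihood estimator is consistent and asymptotically normal, with known or estimated propensity scores. Their proof relies on Donsker classes and on general theorems for estimating equations. We give an elementary proof. With either choice of weights, the estimator is the same smooth function of a finite table of weighted cell frequencies. The ordinary central limit theorem then handles known weights, and a variance calculation for one double sum handles estimated weights. The argument recovers all three of the original theorems, removes their entropy and rate conditions on the propensity score estimator, and gives a formula for the asymptotic variance of the plug-in estimator.
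\end{abstract}

\section{Introduction}

In the screening design of \citet{dorfman}, specimens are tested in pools, and only the members of positive pools are tested individually. \citet{mz} showed how to estimate an average treatment effect from such data when treatment is confounded. They weight the log-likelihood of each pool by the product of its members' inverse propensity scores. Their main result is that the resulting estimator is consistent and asymptotically normal. It comes in three parts: their Theorem 1 treats known weights, and their Theorems 2 and 3 treat estimated weights.

The original proof, which is the only one we know, has two stages. The first shows by bracketing that the scores and their derivatives form Donsker classes, and then applies a theorem of \citet{crowder}, once for each choice of weights. The second verifies the conditions of two theorems of \citet{clv} on estimating equations with an infinite-dimensional nuisance parameter. These tools address two difficulties. The score must be controlled uniformly in the parameter, and the estimated propensity score is evaluated on the data used to fit it.

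Both difficulties can be met directly. A pool has finitely many possible combinations of treatments and test results, so the score depends on the data only through a finite weighted table. We solve the score equation once, as a deterministic function of this table, and no uniform limit theorem is then needed. Estimating the weights perturbs the table by a sum over pairs of pools. Pairs of distinct pools are handled by a second moment. The remaining terms, which measure the influence of a pool on its own weight, are negligible because the fitted propensity score is bounded.

The ingredients are classical. Viewing a multinomial likelihood estimator as a differentiable function of the cell frequencies is the approach of \citet{birch}; see \citet{cox} for an elementary account. The projection of a double sum is due to \citet{hoeffding}. \citet[Section 8]{nm} use it for two-step estimators under a moment condition on the diagonal terms, and \citet{csa} replace entropy conditions by moment bounds on leave-one-out changes. Neither kind of bound is assumed by Maung and Zheng. Our contribution is the reduction to the weighted table, together with Lemma~\ref{lem:loo}, which controls the diagonal from their hypotheses alone. The only outside results used to prove the theorems are Taylor's theorem, the implicit function theorem, Markov's inequality, Slutsky's lemma, and the law of large numbers and central limit theorem for i.i.d.\ vectors.

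Sections~\ref{sec:data} and~\ref{sec:causal} recall the model, Section~\ref{sec:thms} states the theorems, and Section~\ref{sec:disc} discusses them. Appendices~\ref{app:lik} and~\ref{app:table} set up the likelihood and the table, and Appendix~\ref{app:theory} contains the proofs.

\section{Methodology}

\subsection{Group Testing Data}\label{sec:data}

We work in the model of \citet{mz}. A pool contains $N$ i.i.d.\ subjects. The size $N$ may be constant, or random and independent of the subjects. Subject $j$ has covariates $\bX_j\in\mc X$, a treatment $A_j\in\{0,1\}$, a latent infection status $Y_j\in\{0,1\}$, and an individual test result $\widetilde Y_j\in\{0,1\}$. Write $\mb X,\bA,\bY,\widetilde{\bY}$ for the corresponding vectors. The pool has true status $Y^*=\max_jY_j$ and test result $\widetilde Y^*$.

All tests have known sensitivity $S_e$ and specificity $S_p$, and
\begin{equation}\label{eq:assay}
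\widetilde Y^*\indep(\bA,\mb X,\widetilde{\bY})\mid Y^*,
\qquad
\widetilde Y_j\indep(A_j,\bX_j)\mid Y_j .
\end{equation}
We record $\widetilde Z=\widetilde{\bY}$ if $\widetilde Y^*=1$. Otherwise we record the symbol $\widetilde Z=0$, which is distinct from a vector of negative retests. The data are $M$ i.i.d.\ pools $D_i=(\widetilde Z_i,\bA_i,\mb X_i)$ of sizes $N_i$, with $M_t=\sum_iN_i$ subjects in total.

\subsection{Treatment Evaluation Framework}\label{sec:causal}

Each subject has potential outcomes $Y^{(0)},Y^{(1)}$ that satisfy
\begin{itemize}
\item[] (RCM1) \textit{Consistency}: $Y=Y^{(A)}$.
\item[] (RCM2) \textit{Conditional exchangeability}: $(Y^{(0)},Y^{(1)})\indep A\mid\bX$.
\end{itemize}
The target is $\bp^*=(p_0^*,p_1^*)^\rT$ with $p_a^*=E[Y^{(a)}]$, and the average treatment effect is $p_1^*-p_0^*$. The propensity score is $\pi_a^*(\bx)=P(A=a\mid\bX=\bx)$. We write $\widehat\pi_1$ and $\widehat\pi_0=1-\widehat\pi_1$ for its estimators.

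\subsection{Pseudo-Likelihood and Its Asymptotic Properties}\label{sec:thms}

Let $q_{\ba,z}(\bp)$ be the probability of recording $z$ when the members of a pool are infected independently with probabilities $p_{a_1},\dots,p_{a_n}$. Appendix~\ref{app:lik} gives its formula. The true and estimated weights are
\[
W_i=\prod_{j=1}^{N_i}\frac1{\pi^*_{A_{ij}}(\bX_{ij})},
\qquad
\widehat W_i=\prod_{j=1}^{N_i}\frac1{\widehat\pi_{A_{ij}}(\bX_{ij})},
\]
and the pseudo-scores are
\[
\bU(\bp)=\frac1M\sum_{i=1}^MW_i\nabla\log q_{\bA_i,\widetilde Z_i}(\bp),
\qquad
\widehat{\bU}(\bp)=\frac1M\sum_{i=1}^M\widehat W_i\nabla\log q_{\bA_i,\widetilde Z_i}(\bp).
\]
Write $\bU_i=W_i\nabla\log q_{\bA_i,\widetilde Z_i}(\bp^*)$, and let $\dot{\bU}$ be the Jacobian of $\bU$. As usual, a \emph{sequence of solutions} solves its equation with probability tending to one. Conditions (A1)--(A4) are those of Maung and Zheng and are listed in Appendix~\ref{app:theory}. We keep their numbering of the theorems.

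\begin{theorem}\label{thm1}
Under (A1)--(A4), the equation $\bU(\bp)=0$ has a sequence of solutions $\widetilde{\bp}$ with $\widetilde{\bp}\to_p\bp^*$ and
\[
\sqrt M(\widetilde{\bp}-\bp^*)\to_dN(0,\bV\boldsymbol\Sigma\bV^\rT),
\]
where $\bV=-\{E[\dot{\bU}(\bp^*)]\}^{-1}$ and $\boldsymbol\Sigma=M\,E[\bU(\bp^*)\bU(\bp^*)^\rT]$.
\end{theorem}

For estimated weights, put $\Delta=\widehat\pi_1-\pi_1^*$.

\begin{theorem}\label{thm2}
Under (A1)--(A3), if $\|\Delta\|_\infty=o_p(1)$, then $\widehat{\bU}(\bp)=0$ has a sequence of solutions $\widehat{\bp}\to_p\bp^*$.
\end{theorem}

Asymptotic normality follows once $\widehat\pi_1$ is also asymptotically linear.

\begin{theorem}\label{thm3}
Assume (A1)--(A4) and $\|\Delta\|_\infty=o_p(1)$. Suppose that
\begin{equation}\label{eq:linear}
\Delta=\frac1{M_t}\sum_{k=1}^M\Phi_k+r_M,
\qquad
\Phi_k(\bx)=\sum_{l=1}^{N_k}\phi(A_{kl},\bX_{kl},\bx),
\qquad
\|r_M\|_\infty=o_p(M_t^{-1/2}),
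\end{equation}
for a measurable function $\phi$ with $E[\phi(A,\bX,\bx)]=0$ for all $\bx$ and $\sup_{\bx}E[\phi^2(A,\bX,\bx)]<\infty$. Then every consistent sequence of solutions of $\widehat{\bU}(\bp)=0$ satisfies $\sqrt M(\widehat{\bp}-\bp^*)\to_dN(0,\boldsymbol\Gamma)$. With $\lambda_{ij}=(2A_{ij}-1)/\pi^*_{A_{ij}}(\bX_{ij})$, the variance is
\begin{equation}\label{eq:Gamma}
\boldsymbol\Gamma=\bV\operatorname{Var}(\bU_1-\mathbf R_1)\bV^\rT,
\qquad
\mathbf R_1=\frac1{E[N]}\,E\Big[\bU_2\sum_{j=1}^{N_2}\lambda_{2j}\Phi_1(\bX_{2j})\,\Big|\,D_1\Big].
\end{equation}
\end{theorem}

Theorem~\ref{thm3} contains the original statement. Condition (1) of that statement is \eqref{eq:linear} with $\phi$ not depending on the treatment. Its remainder is written simply as $o_p(M_t^{-1/2})$ in an identity between functions, which we read in $\|\cdot\|_\infty$, the norm used in that theorem (see Remark~\ref{rem:norm}). Its condition (2) requires that $\|\Delta\|_\infty=o_p(M_t^{-1/4})$ and that $\widehat\pi_1$ lie in a bounded class with a finite entropy integral for $\|\cdot\|_\infty$. Of this condition we use only $\|\Delta\|_\infty=o_p(1)$.

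\section{Discussion}\label{sec:disc}

Since the weights enter only through the table, one application of the implicit function theorem gives existence, local uniqueness and linearization of the solution in all three theorems. It replaces the Donsker classes of scores, both uses of Crowder's theorem, and the mean value expansions. Lemma~\ref{lem:loo} and one variance calculation replace the semiparametric theorems of \citet{clv}.

The term $\mathbf R_1$ in \eqref{eq:Gamma} is the effect of estimating the weights. As a check, take $N=1$, a perfect assay, and covariates with finitely many values, and let $\widehat\pi_1(\bx)$ be the treated fraction in stratum $\bx$. With $m(\bx)=E[Y^{(1)}\mid\bX=\bx]$, the $p_1$-coordinate of $\bV(\bU_1-\mathbf R_1)$ becomes $A\{Y-m(\bX)\}/\pi_1^*(\bX)+m(\bX)-p_1^*$, the familiar efficient influence function \citep{hahn}.

Like the original results, ours concern bounded pool sizes. If the pools grew with $M$, neither the weights nor the dimension of the table would stay bounded, and a different analysis would be needed.

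\appendix

\section{Likelihood of a Pool}\label{app:lik}

Let $b(1;u)=u$ and $b(0;u)=1-u$, and put $s_0=1-S_p$ and $s_1=S_e$. For true statuses $\by\in\{0,1\}^n$, define a probability mass function $K(\cdot\mid\by)$ on the possible records by
\[
K(0\mid\by)=1-s_{\max\by},
\qquad
K(\widetilde{\by}\mid\by)=s_{\max\by}\prod_{j=1}^nb(\widetilde y_j;s_{y_j}).
\]
Splitting first by the value of $Y^*$ and then by that of $\bY$, we obtain from \eqref{eq:assay} that
\begin{equation}\label{eq:mix}
P(\widetilde Z=z\mid\bA,\mb X)=\sum_{\by}K(z\mid\by)\,P(\bY=\by\mid\bA,\mb X).
\end{equation}
The likelihood of a pool is the polynomial
\begin{equation}\label{eq:q}
q_{\ba,z}(\bp)=\sum_{\by}K(z\mid\by)\prod_{j=1}^nb(y_j;p_{a_j}).
\end{equation}
Separating the term $\by=\mathbf 0$ shows that $q_{\ba,0}$ and $q_{\ba,\widetilde{\by}}$ are the functions $\widetilde\eta_0$ and $\widetilde\phi_1$ of Maung and Zheng. By \eqref{eq:q}, we have $\sum_zq_{\ba,z}\equiv1$, and each $q_{\ba,z}$ is either identically zero or positive throughout $(0,1)^2$.

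\section{Weighted Cell Frequencies in Observational Studies}\label{app:table}

Assume (A1)--(A3) below. Call a pair $c=(\ba,z)$ a \emph{cell}, and put $\rho_c=P(N=n)$, where $n$ is the length of $\ba$. For one subject, conditioning on $\bX$ and using (RCM1)--(RCM2) gives the usual weighting identity
\[
E\big[1\{A=a,Y=y\}/\pi_a^*(\bX)\big]=P(Y^{(a)}=y)=b(y;p_a^*).
\]
By \eqref{eq:mix} and the independence of the subjects, it follows that
\begin{equation}\label{eq:mean}
E\big[W_i1\{(\bA_i,\widetilde Z_i)=c\}\big]
=\rho_c\sum_{\by}K(z\mid\by)\prod_{j=1}^nb(y_j;p^*_{a_j})
=\rho_cq_c(\bp^*)=:t_c^*.
\end{equation}
Let $\mc C$ be the finite set of cells with $t_c^*>0$. Since $W_i\ge1$, the other cells almost surely do not occur.

Let $\mathbf I_i\in\mb R^{\mc C}$ be the indicator vector of the cell of pool $i$, and define the weighted tables by
\[
\bT_i=W_i\mathbf I_i,
\qquad
\bT=\frac1M\sum_{i=1}^M\bT_i,
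\qquad
\widehat{\bT}=\frac1M\sum_{i=1}^M\widehat W_i\mathbf I_i .
\]
The $\bT_i$ are i.i.d.\ and bounded, with mean $\bt^*=(t_c^*)_{c\in\mc C}$. Grouping the pools by cell gives
\begin{equation}\label{eq:F}
\bU(\bp)=\bF(\bp,\bT),
\qquad
\widehat{\bU}(\bp)=\bF(\bp,\widehat{\bT}),
\qquad\text{where}\quad
\bF(\bp,\bt)=\sum_{c\in\mc C}t_c\nabla\log q_c(\bp).
\end{equation}
The function $\bF$ is nonrandom, smooth on $(0,1)^2\times\mb R^{\mc C}$, and linear in $\bt$. Define the matrix $\bG$ by $\bG\bt=\bF(\bp^*,\bt)$, so that $\bU_i=\bG\bT_i$.

\section{Theoretical Results}\label{app:theory}

The regularity conditions are as follows, for a constant $0<\nu<1/2$.
\begin{itemize}
\item[(A1)] \textit{Positivity}: $\pi_a^*(\bX)>\nu$ almost surely, for $a=0,1$.
\item[(A2)] \textit{Bounds for $\bp^*$}: $\bp^*\in[\nu,1-\nu]^2$.
\item[(A3)] \textit{Group size bound}: $N<1/\nu$.
\item[(A4)] \textit{Full gradient span}: for each possible pool size, the vectors $\nabla q_{\ba,z}(\bp^*)$ span $\mb R^2$.
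\end{itemize}

\begin{remark}\label{rem:A4}
Condition (A4) can fail only if every $q_c$ is constant. Indeed, if all $n$ members of a pool receive treatment $a$, then $q_{\ba,0}(\bp)=1-s_1+(s_1-s_0)(1-p_a)^n$. If $s_0\ne s_1$, the gradients for $a=0$ and $a=1$ already span $\mb R^2$. If $s_0=s_1$, then $K(z\mid\by)$ does not depend on $\by$, so \eqref{eq:q} does not depend on $\bp$.
\end{remark}

\subsection{Theorems}

Lemma~\ref{lem:root} below provides a smooth map $g$ on a neighborhood of $\bt^*$ such that $\bF(g(\bt),\bt)=0$ and
\begin{equation}\label{eq:g}
g(\bt)=\bp^*+\bV\bG(\bt-\bt^*)+O(\|\bt-\bt^*\|^2)\quad\text{as }\bt\to\bt^*,
\qquad\text{with }\bG\bt^*=0.
\end{equation}
Extend $g$ by a constant outside this neighborhood. Sums over $i,j$ run over all subjects, and $\Delta_{ij}=\Delta(\bX_{ij})$. Note that $M\le M_t\le M/\nu$.

\begin{proof}[Proof of Theorem~\ref{thm1}]
The central limit theorem gives $\bT-\bt^*=O_p(M^{-1/2})$. By \eqref{eq:F} and \eqref{eq:g}, $\widetilde{\bp}=g(\bT)$ is a consistent sequence of solutions, and
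\[
\sqrt M(\widetilde{\bp}-\bp^*)=\bV\frac1{\sqrt M}\sum_{i=1}^M\bU_i+o_p(1).
\]
The $\bU_i$ are i.i.d.\ and bounded with mean $\bG\bt^*=0$, so their covariance is $\boldsymbol\Sigma$. The central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
If (A4) fails, then $\widehat{\bU}\equiv0$ by Remark~\ref{rem:A4}, and $\bp^*$ itself is a solution. So assume (A4). By the definition of $\lambda_{ij}$,
\[
\widehat W_i=W_i\prod_{j=1}^{N_i}(1+\lambda_{ij}\Delta_{ij})^{-1}.
\]
With probability tending to one, $\|\Delta\|_\infty\le\nu/2$ and hence all $|\lambda_{ij}\Delta_{ij}|\le1/2$. On this event, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\widehat{\bT}=\bT-\frac1M\sum_{i,j}\bT_i\lambda_{ij}\Delta_{ij}+O\Big(\frac1M\sum_{i,j}\Delta_{ij}^2\Big),
\end{equation}
with a constant depending only on $\nu$. Thus $\widehat{\bT}\to_p\bt^*$, and $g(\widehat{\bT})$ is a consistent sequence of solutions.
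\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
By the uniqueness in Lemma~\ref{lem:root}, $\widehat{\bp}=g(\widehat{\bT})$ with probability tending to one. By Lemma~\ref{lem:loo} below, we may drop the last term of \eqref{eq:taylor} and replace $\Delta_{ij}$ by $M_t^{-1}\sum_{k\ne i}\Phi_k(\bX_{ij})$, at a cost of $o_p(M^{-1/2})$. Hence
\begin{equation}\label{eq:double}
\widehat{\bT}=\bT-\frac1{MM_t}\sum_{i\ne k}h_{ik}+o_p(M^{-1/2}),
\qquad
h_{ik}=\bT_i\sum_{j=1}^{N_i}\lambda_{ij}\Phi_k(\bX_{ij}).
\end{equation}
For $i\ne k$, the assumptions on $\phi$ give $E[h_{ik}\mid D_i]=0$ and $E\|h_{ik}\|^2<\infty$. The vectors $\psi_k=E[h_{ik}\mid D_k]$ do not depend on $i$, and they are i.i.d., centered and square integrable.

The residual $\gamma_{ik}=h_{ik}-\psi_k$ has mean zero given $D_i$, and also given $D_k$. If $\{i,k\}\ne\{i',k'\}$, then $E[\gamma_{ik}^\rT\gamma_{i'k'}]=0$, as we see by integrating first over a pool that appears in only one factor. Therefore
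\[
E\Big\|\sum_{i\ne k}\gamma_{ik}\Big\|^2\le2M^2E\|\gamma_{12}\|^2,
\qquad\text{so}\qquad
\sum_{i\ne k}h_{ik}=(M-1)\sum_{k=1}^M\psi_k+O_p(M).
\]
Since $M_t/M\to_pE[N]$ and $\sum_k\psi_k=O_p(\sqrt M)$, equation \eqref{eq:double} becomes
\begin{equation}\label{eq:That}
\widehat{\bT}=\frac1M\sum_{i=1}^M\Big(\bT_i-\frac{\psi_i}{E[N]}\Big)+o_p(M^{-1/2}).
\end{equation}
The summands are i.i.d.\ with mean $\bt^*$ and finite variance, and $\bG(\bT_1-\psi_1/E[N])=\bU_1-\mathbf R_1$. The central limit theorem and \eqref{eq:g} now give the result.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:root}
Under (A1)--(A4), the matrix $E[\dot{\bU}(\bp^*)]$ is invertible. There are open neighborhoods $\mc T$ of $\bt^*$ and $\mc B\subset(0,1)^2$ of $\bp^*$ such that, for each $\bt\in\mc T$, the function $\bF(\cdot,\bt)$ has exactly one zero $g(\bt)$ in $\mc B$. The map $g$ is smooth, and \eqref{eq:g} holds.
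\end{lemma}

\begin{proof}
Since $\sum_zq_{\ba,z}\equiv1$ and $\rho_cq_c\equiv0$ for $c\notin\mc C$, the sum $\sum_{c\in\mc C}\rho_cq_c(\bp)$ is constant in $\bp$. Its gradient and Hessian therefore vanish. Substituting $t_c^*=\rho_cq_c(\bp^*)$ into \eqref{eq:F} gives the score and information identities, which also underlie Lemmas 3 and 4 of Maung and Zheng:
\[
\bG\bt^*=\bF(\bp^*,\bt^*)=\sum_{c\in\mc C}\rho_c\nabla q_c(\bp^*)=0,
\qquad
\partial_{\bp}\bF(\bp^*,\bt^*)=-\sum_{c\in\mc C}\rho_c\frac{\nabla q_c(\bp^*)\nabla q_c(\bp^*)^\rT}{q_c(\bp^*)}.
\]
The last matrix is negative definite by (A4). It equals $E[\dot{\bU}(\bp^*)]$, because $\bF$ is linear in $\bt$ and $E[\bT]=\bt^*$. The implicit function theorem now gives $\mc T$, $\mc B$ and a smooth $g$, with $g(\bt^*)=\bp^*$ and derivative $-(\partial_{\bp}\bF)^{-1}\partial_{\bt}\bF=\bV\bG$ at $\bt^*$.
\end{proof}

\begin{lemma}\label{lem:loo}
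Under the hypotheses of Theorem~\ref{thm3}, let $L_{ij}=\sum_{k\ne i}\Phi_k(\bX_{ij})$ and $e_{ij}=\Delta_{ij}-L_{ij}/M_t$. Then
\[
\sum_{i,j}|e_{ij}|=o_p(\sqrt M)
\qquad\text{and}\qquad
\sum_{i,j}\Delta_{ij}^2=o_p(\sqrt M).
\]
\end{lemma}

\begin{proof}
Given $D_i$, the variable $L_{ij}$ is a sum of $M-1$ independent centered terms with uniformly bounded variances. Markov's inequality gives $\sum_{i,j}L_{ij}^2=O_p(M^2)$, and in particular $\max_{i,j}|L_{ij}|=O_p(M)$. By \eqref{eq:linear},
\begin{equation}\label{eq:diag}
\Phi_i(\bX_{ij})=M_t\Delta_{ij}-L_{ij}-M_tr_M(\bX_{ij}).
\end{equation}
Each term on the right is $O_p(M)$ uniformly in $i,j$. Hence the i.i.d.\ variables $\xi_i=\sum_j|\Phi_i(\bX_{ij})|$ satisfy $\max_{i\le M}\xi_i=O_p(M)$. For some constant $C$ and all large $M$, we then have
\[
\tfrac12\le P\Big(\max_{i\le M}\xi_i\le CM\Big)\le\exp\{-M\,P(\xi_1>CM)\}.
\]
So $P(\xi_1>u)=O(1/u)$ as $u\to\infty$, and $E[\xi_1^{3/4}]<\infty$. As in the easy case of the Marcinkiewicz--Zygmund law, subadditivity of $u\mapsto u^{3/4}$ and Markov's inequality give
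\[
\sum_{i=1}^M\xi_i\le\Big(\sum_{i=1}^M\xi_i^{3/4}\Big)^{4/3}=O_p(M^{4/3}).
\]
Using \eqref{eq:diag} again,
\[
\sum_{i,j}|e_{ij}|\le\frac1{M_t}\sum_{i=1}^M\xi_i+M_t\|r_M\|_\infty=O_p(M^{1/3})+o_p(\sqrt M),
\]
which is the first claim. The second follows by summing
\[
\Delta_{ij}^2\le(\Delta_{ij}-e_{ij})^2+2|\Delta_{ij}e_{ij}|\le L_{ij}^2/M_t^2+2\|\Delta\|_\infty|e_{ij}|.\qedhere
\]
\end{proof}

This completes the proofs. The following remark on other readings of the remainder in \eqref{eq:linear} is not used above.

\begin{remark}\label{rem:norm}
(i) A merely pointwise remainder would make the original theorem false. Take $N=1$, a perfect assay, $X$ uniform on $[0,1]$, $\pi_1^*=1/2$, and $P(Y^{(a)}=1\mid X=x)=(1+2x)/4$. Let $\Delta(x)=M^{-1/4}x\max(0,1-M^{1/12}x)$. For each $x$, eventually $\Delta(x)=0$, so the expansion holds pointwise with $\phi=0$. The original condition (2) also holds, since $\widehat\pi_1$ is bounded and $1$-Lipschitz and $\|\Delta\|_\infty\le M^{-1/3}$. But $\widehat p_1$ is the weighted mean of the treated outcomes, so
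\[
\widehat p_1-p_1^*=\int_0^1\frac{(2x-1)/4}{1+2\Delta(x)}\,dx+O_p(M^{-1/2})=\frac{M^{-5/12}}{12}+O_p(M^{-1/2}).
\]

(ii) If one assumes only $\int|r_M|\,dP_{\bX}=o_p(M_t^{-1/2})$ but keeps the original condition (2), then \eqref{eq:That} and the conclusion still hold. This variant uses one standard fact \citep[Theorem 19.5 and Lemma 19.24]{vdv}. Write $P$ for integration over a new pool. If a random function $f$ lies in a fixed class with finite $L_2(P)$ bracketing integral and $Pf^2\to_p0$, then $M^{-1}\sum_if(D_i)=Pf+o_p(M^{-1/2})$. This applies to each coordinate of $f(D_i)=\bT_i\sum_j\lambda_{ij}\Delta(\bX_{ij})$, because the map $\Delta\mapsto f$ is linear and bounded for $\|\cdot\|_\infty$. Here $Pf=M_t^{-1}\sum_k\psi_k+o_p(M^{-1/2})$, and the rate condition disposes of the last term of \eqref{eq:taylor}.
\end{remark}

\end{document}
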